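# Optimal Delay of Buffered Aloha with Exponential Backoff at High Load

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper asks how small the mean delay of buffered Aloha with $K$-exponential backoff can be when both the retransmission factor $q$ and the cutoff phase $K$ are tuned to the number of nodes $n$. The network has symmetric Bernoulli arrivals and is analyzed as an exact Markov chain, without decoupling. For every fixed aggregate input rate below one and all large $n$, we give parameters that make it stable with mean delay at most $n\exp(4\sqrt{\ln n}\,\ln\ln n)$. For every fixed rate in $[3/4,1)$, we prove that no choice with $q\le0.7$, and with $K$ finite or infinite, gives delay below $n\exp((\ln n)^{1/2-o(1)})$. In this range the optimal delay is therefore $n\exp((\ln n)^{1/2+o(1)})$.

*Index Terms*—Slotted Aloha, exponential backoff, cutoff phase, mean delay, capture, metastability

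## I. INTRODUCTION

A backoff rule must silence most contenders so that one can get through, and it must bring them back before their queues grow long. In $K$-exponential backoff, a packet that has collided $j$ times is sent with probability $q^{\min(j,K)}$. The parameters $q$ and $K$ set the balance between these two tasks.

Exact results have mostly concerned stability. Without buffers and with infinitely many nodes, backoff is unstable [2], [3]. With $n$ buffered nodes, binary exponential backoff is stable at input rates that vanish with $n$ [4], [5]. Håstad, Leighton and Rogoff [6] showed that it is unstable above rate $1/2$ for large $n$. They also showed that superlinear polynomial backoff is stable at every rate below one, because a single node can capture the channel. The lower bounds known to us for the delay at high load are linear in $n$ [6], [7]. Recurrence and metastability of untruncated exponential backoff are studied in [8] and [9].

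Lee and Dai [1] treated a general cutoff by decomposing the network into independent queues. In that approximation the stable throughput never exceeds $e^{-1}$, and the delay analysis of [10] stays below this rate. They left open how $K$ should be matched to $n$ to balance throughput and delay. Later work shows that capture can take the throughput close to one, through an approximate model of small networks [11] and through a throughput–fairness analysis of saturated ones [12]. Neither determines the queueing delay that this costs.

We answer the question of [1] for the exact network at high load. Let $\hat\lambda$ be the aggregate input rate and $D$ the mean delay.

**Lower bound:** Fix $\hat\lambda\in[3/4,1)$ and $\eta\in(0,1/2)$. For large $n$, every $q\le0.7$ and every $1\le K\le\infty$ give
$$D\ge n\exp\big((\ln n)^{1/2-\eta}\big).$$
The range of $q$ includes binary backoff and the value $1-e^{-1}$ singled out in [1].

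**Achievability:** Fix $\hat\lambda\in(0,1)$. For large $n$, a cutoff of about $\sqrt{\ln n}/\ln\ln n$ and a suitable $q$ give a stable network with
$$D\le n\exp\big(4\sqrt{\ln n}\,\ln\ln n\big).$$

Thus the limit $e^{-1}$ can be raised to any rate below one, with delay $n^{1+o(1)}$. In the range of the lower bound, however, no tuning achieves $n$ times a power of $\ln n$. The results are asymptotic, and the required $n$ is very large.

Section II sets up the model. Section III shows that a shallow cutoff is unstable, because the network is trapped in a congested regime. Section IV shows that a deep cutoff forces a large delay. Section V gives the construction, and Section VI concludes.

The notation used throughout is:

- $\lambda=\hat\lambda/n$: input rate per node
- $Q_i$, $j_i$: queue length and phase of node $i$
- $G=nq^K$: attempt rate when all nodes are at the cutoff
- $c$, $C$: positive constants that depend at most on $\hat\lambda$ and $\eta$
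- $\langle Y\rangle$: expected time average of $Y$ over the slots under discussion

## II. PRELIMINARY ANALYSIS

### A. The Exact Model

In each slot, every node first receives a packet with probability $\lambda$. A nonempty node in phase $j$ then transmits if its *coin*, an independent uniform variable on $[0,1]$, is at most $q^j$. A lone transmission succeeds and returns its node to phase 0. In a collision, each transmitter moves from phase $j$ to phase $\min(j+1,K)$. We assume $q\le0.7$ and $n\ge6$.

The empty state is reachable from every state. The network is *stable* if it has a stationary distribution. Then $D=1+E\sum_iQ_i/\hat\lambda$, and otherwise $D=\infty$. A packet cannot leave before its node next transmits, and arrivals are independent of the state. Hence
$$D\ge\frac1n\sum_iE\,q^{-j_i}.\tag{1}$$
The *saturated* network is the one in which all queues are infinite.

At the start of a slot, at most one node is nonempty and in phase 0. We call it the *holder*. The slot is *busy* ($b=1$) if there is a holder and *free* ($b=0$) otherwise. Every other node transmits independently with its *rate* $p_i$, which is $\lambda$ if it is empty and $q^{j_i}$ otherwise.

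Let $a$ be the total rate of the non-holders and $y_j$ the total rate of phase $j\ge1$. Let $\pi$ be the probability that no non-holder transmits, so that $e^{-2a}\le\pi\le e^{-a}$. The slot is idle with probability $\iota=(1-b)\pi$. Its probability of success is denoted by $s$.

A *turn* is a run of successes by one node that begins in a free slot. It ends when the node empties or is *hit* by another transmission. The total rate $a$ of the other nodes is constant during the turn, and a hit has probability at most $a$ per slot.

### B. Two Balance Inequalities

**Lemma 1.** *In a stationary buffered or saturated network, the throughput is at most $5/8+\Pr\{a<5q\}$.*

Proof: Let $h=b\,\mathbf 1\{a\ge4q\}(2\pi-1)_+/(1-\pi)$, which is bounded. It suffices to show that, in every state,
$$2s-1+E\Delta h\le\tfrac14+2\cdot\mathbf 1\{a<5q\}.$$
In a busy state the left side is at most 0 if $a\ge4q$, and at most 1 otherwise.

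In a free state it equals $\sum_ip_i\pi_i(2+h_i)-1$. Here $\pi_i=\pi/(1-p_i)$, and $h_i$ is the mean of $h$ after a success of $i$. An empty node contributes $2p_i\pi_i\le2p_ie^{\lambda-a}\le p_i/a$. A nonempty node with $a-p_i\ge4q$ contributes at most
$$p_i\pi_i\max\Big(2,\frac1{1-\pi_i}\Big)\le\frac{p_i}{a-p_i}\le\frac{5p_i}{4a}.$$
Other nodes exist only if $a<5q$, and they contribute at most 2 in total. □

**Lemma 2.** *Let $1\le j<K$. Consider a set of nodes in phase $j$ whose members leave it exactly when they transmit. Let $y$ be its total rate, and let $I$ indicate that some node joins it in the current slot. Over $\tau$ slots,*
$$\Big\langle\frac I{y+q^j}\Big\rangle\le\frac{-\ln(1-q^j)}{q^j}+\frac{1+\ln n}{q^j\tau}.$$
*In stationarity the last term can be dropped.*

Proof: Let $N$ be the size of the set and $H(N)=\int_0^1\frac{1-v^N}{1-v}dv$ the harmonic number. Departures lower $H(N)$ in expectation by $\int_0^{q^j}\frac{1-v^N}{1-v}dv\le-\ln(1-q^j)$. Entries then raise it by at least $I/(N+1)$. Sum over slots and use $0\le H\le1+\ln n$. □

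## III. INSTABILITY WITH A SHALLOW CUTOFF

In this section the network is saturated and $K$ is finite. Fix $\eta\in(0,1/2)$, and put $\varepsilon=\eta/20$ and $X=(\ln n)^{1/2-\eta}$. Until Theorem 1 we assume
$$e^{-X}\le G<6q.\tag{2}$$
By Lemma 1, high throughput requires $a$ to fall below $5q$ regularly. We construct a set of states with $a\ge5q$ that is far easier to enter than to leave.

Let $z_j=\sum_{k\ge j}y_k$, let $R_j$ count the nodes in phases at most $j$, and let
$$S_j=\sum_i\min(q^{j_i},q^j)=z_{j+1}+q^jR_j=G+(1-q)\sum_{k=j}^{K-1}q^kR_k.\tag{3}$$

### A. A Drift Inequality

For a constant $\kappa>0$, put $\phi_i=(q/\kappa)e^{-\kappa i}$ and $Z_i=z_i+\phi_i$. Call a state *spread* if $a\ge5q$ and $S_i\ge qe^{-\kappa i/2}$ for $1\le i\le K$. For given $j$, define
$$V=\sum_{i=1}^jq^{-i}\ln S_i-C_1\sum_{i=2}^jq^{-i}\ln Z_i,\qquad\Lambda=\ln\frac{Z_1}{Z_j}\ge0.$$
The next lemma says that the attempt rate can fall by a factor $e^\Lambda$ across $j$ phases only if about a fraction $\Lambda/j$ of the slots is idle. Its proof is in the Appendix.

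**Lemma 3.** *There are constants $\kappa<1/200$ and $C_1$ such that the following holds for large $n$ and $(\ln\ln n)^2\le j<K$. From a spread state, $\Delta V\le\xi$ for a random variable $\xi$ with*
$$E\xi\le j\iota-(1-\varepsilon-C\sqrt\iota)\Lambda+C,\qquad E\exp(q^{j/20}|\xi|)\le10.$$

We use Bernstein's inequality for martingales [13] in the following form. Suppose adapted variables satisfy this exponential bound conditionally on the past. Then their sum over $T\ge cq^{-j}$ slots is within $q^{j/10}T$ of the sum of their conditional means, except with probability $2\exp(-c'q^{-0.7j})$. Such sums are stopped when the relevant hypotheses first fail.

### B. A Barrier

Put $A=10^5$ and $x_0=\ln(3A/2q)$. Take $\theta\in(0,1]$ and an integer
$$m\ge(x_0+\ln(1/\theta))(\ln\ln n)^2.$$
For $j\ge m$ define
$$x_j=x_0(j/m)^{1-\eta},\quad B_j=9Ae^{-x_j},\quad u_j=B_j-B_{j+1},\quad R_j^*=\sum_{i=m}^jq^{-i}u_i.$$
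Thus $B_m=6q$. Let $m'$ be the least $j\ge m$ with $B_{j+1}\le G/4$, and suppose $m'<K$. Since $x_j/j\le(\ln\ln n)^{-2}$ and $x_{m'}\le2X$, we have
$$u_j=(1-\eta+o(1))\frac{B_jx_j}j,\qquad q^jR_j^*\le4u_j,\qquad q^{j/10}=o(\theta u_j),\tag{4}$$
$$m'\le m(2X)^{1+2\eta}/x_0.\tag{5}$$
For $m\le j\le m'$ let
$$W_j=\frac{R_j}{\theta R_j^*}+\Big(\frac{S_j}A-1\Big)_+.$$
The *barrier holds* if every $W_j\ge1$.

If the barrier holds, then $S_j\ge\theta B_j$. Indeed, if $R_k<\theta R_k^*$ for some $k\in[j,m']$, then $S_j\ge S_k>A$. Otherwise (3) gives
$$S_j\ge\theta(B_j-G/4)+G-q^KR^*_{m'}\ge\theta B_j.$$
When $\theta=1$ the state is moreover spread. This follows from $a\ge S_m-q^m\ge5q$, from $B_j\ge6qe^{-o(j)}$, and from $S_i\ge G\ge B_i$ for $i>m'$.

**Lemma 4.** *Consider a period in which the state is spread and either the barrier holds or $\theta\le G/A$. Outside events of probability $\exp(-q^{-m/3})$ per slot, the following hold for each $j$.*

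1. *The value $\min(W_j,1+2\varepsilon)$ never falls more than $\varepsilon$ below an earlier value, up to and including the first state after the period.*
2. *$W_j$ reaches $1+2\varepsilon$ within $Cq^{-j}$ slots.*

Proof: Consider a window of $T=\lceil\varepsilon^2q^{-j}\rceil$ slots. Let $S$ be the initial value of $S_j$, and let $\bar\iota$ be the average of $\iota$ over the window.

*Slow change.* A node's contribution to $R_j$ or $S_j$ can fall below its initial value only if one of its coins is at most $q^j$. A node initially in phase $k>j$ can raise $S_j$ only if one of its coins is at most $q^k$, and then by at most $q^j$. These events are independent across nodes. By Chernoff's bound and (4), throughout the window
$$|S_j-S|\le3\varepsilon^2S,\qquad W_j\ge W_j(0)-6\varepsilon^2(1+W_j(0)).\tag{6}$$

*Idle slots.* Suppose now that $W_j\le1+2\varepsilon$ throughout the window. Then $\theta B_j\le S\le3A$, where for $\theta\le G/A$ we use $S\ge G$. Consequently
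$$\ln(9A/S)=o(j),\qquad q^jR_j\le5\theta u_j=o(S),\qquad\phi_j=o(S).$$
We claim that
$$j\bar\iota\ge(1-3\varepsilon)\ln(9A/S).\tag{7}$$
This is clear if $\bar\iota\ge c_0$ for a constant $c_0$, so assume $\bar\iota<c_0$.

For $i\le j$, both $|\ln(S_i/S)|$ and $|\ln(Z_i/S)|$ are at most $2+(j-i)\ln(1/q)$. Hence $V$ changes by at most $Cq^{-j}\le CT$ over the window. By Lemma 3, $j\bar\iota$ is at least the window average of $(1-\varepsilon-C\sqrt\iota)\Lambda$, minus $C$. Since $\iota\le e^{-a}$, the average of $\sqrt\iota\Lambda$ is at most $\sqrt{c_0}\ln(9A/S)+C$.

The function $b/(1-\pi)$ is at most $C/q$. Its drift is $-1$ in busy slots, and at most $C\iota(1+a)\le C\sqrt\iota$ in free slots. So the fraction of busy slots is at most $C\sqrt{c_0}+o(1)$. A free slot with $a\le A'$ has $\iota\ge e^{-2A'}$.

Thus, for any constant $A'$ and small enough $c_0$, we have $a>A'$ in all but a fraction $\varepsilon$ of the slots. In those slots $\Lambda\ge\ln(A'/2S)$. Choosing $A'$ large, and then $c_0$ small, proves (7).

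*Growth.* The count $R_j$ gains a node with probability at least $\iota z_{j+1}$, and loses at most $y_j$ nodes in expectation. By (7), its average inflow per slot is at least $(1-4\varepsilon)S\ln(9A/S)/j$. The martingale error is $o(\theta u_j)$ per slot. There are two cases.

1) $S\ge\theta A/2$. This is always so if $\theta\le G/A$. Since $u_j\le60/j$, the inflow exceeds $500\theta u_j$, while $y_j\le5\theta u_j$. The first term of $W_j$ grows by more than $100\varepsilon^2$, and the second falls by at most $9\varepsilon^2$.

2) $S<\theta A/2$. The second term of $W_j$ is zero throughout. If $j>m$, then $R_{j-1}\ge\theta R^*_{j-1}$, since otherwise $S_{j-1}<A$ and $W_{j-1}<1$. Hence $y_j\le(1+8\varepsilon)\theta u_j$, and this also holds for $j=m$. The function $S\ln(9A/S)$ increases on $(0,3A]$. So the inflow is at least $(1-4\varepsilon)\theta B_jx_j/j$, which exceeds $(1+12\varepsilon)\theta u_j$ by (4).

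In both cases $W_j$ grows by a positive constant over the window. This proves assertion 2.

For assertion 1, start at the earlier time in question, or at the last later time with $W_j>1+2\varepsilon$ if there is one. Tile the subsequent slots by windows. Complete windows give a gain. By (6), the first slot and the final partial window lose at most $26\varepsilon^2\le\varepsilon$ together. □

**Theorem 1.** *Fix $\hat\lambda\in[3/4,1)$ and $\eta\in(0,1/2)$. For large $n$, the buffered network is unstable whenever $q\le0.7$, $K<\infty$ and*
$$nq^K\ge\min\big(6q,\exp(-(\ln n)^{1/2-\eta})\big).$$

Proof: We first show that $\Pr\{a<5q\}\to0$ in the stationary saturated network. If $G\ge6q$, then $a\ge5q$ always. So assume (2).

We use two barriers. The first has $m_1=\lceil x_0(\ln\ln n)^2\rceil$ and $\theta=1$. The second has $m_2=20m_1'$ and $G/A\le\theta\le1$. This is allowed because $\ln(A/G)\le(m_1'+1)/(\ln\ln n)^2$. By (5),
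$$m_2'\ln(1/q)\le CX^{2+4\eta}(\ln\ln n)^2=o(\ln n),$$
whereas $K\ln(1/q)\ge\ln(n/6)$. So $m_2'<K$. Write $M=q^{-m_1'}$, so that $\ln n\le M=n^{o(1)}$.

*Entry.* While $S_{m_1'}<3A$, we have $a\le3AM$, and some node is in a phase above $m_1'$. Require that one such node be the only non-holder to transmit. This has probability at least $q^Ke^{-6AM}$ per slot, and it raises $R_{m_1'}$ by one every two slots. So from any state, with probability at least $\exp(-CM^2)$, we reach $S_{m_1'}\ge3A$ within $CM$ slots. Every $W_j$ of the first barrier is then at least 2. By Lemma 4, with probability $1-o(1)$ that barrier holds for the next $n^2$ slots, and the state stays spread.

*Deepening.* During these slots, apply Lemma 4 to the second barrier with $\theta=G/A$. Within $Cq^{-K}$ slots all its $W_j$ reach $1+2\varepsilon$, and they then stay at least $1+\varepsilon$. So the barrier holds with $\theta$ multiplied by $1+\varepsilon$, and the lemma applies again. After $O(\ln n)$ rounds, taking fewer than $n^2$ slots, we have $\theta=1$ and all $W_j\ge1+\varepsilon$.

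*Persistence.* The second barrier now keeps the state spread by itself. By Lemma 4, with probability at least $1/2$ it holds for $\exp(M^5)$ slots.

The mean time to reach this situation from any state is at most $n^3\exp(CM^2)$. Hence $\Pr\{a<5q\}\to0$. By Lemma 1, the saturated throughput is below $3/4$.

The saturated chain is finite, and the state with all nodes in phase $K$ is reachable from every state. By symmetry, each node is therefore served at a long-run rate below $\lambda$. The buffered network can reach that phase configuration with arbitrarily long queues. From there, with positive probability, no queue ever empties. So it is transient. □

## IV. LOWER BOUND ON THE DELAY

Theorem 1 does not suffice, because a deep cutoff might almost never be reached. We show that at high load it is reached often enough to dominate the delay.

**Theorem 2.** *Fix $\hat\lambda\in[3/4,1)$ and $\eta\in(0,1/2)$. For large $n$, every $q\le0.7$ and $1\le K\le\infty$ satisfy $D\ge n\exp((\ln n)^{1/2-\eta})$.*

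Proof: Suppose $D\le nL$, where $L=\exp((\ln n)^{1/2-\eta})$, and work in stationarity. By (1), with probability at least $19/20$, half of the nodes have $q^{j_i}\ge1/(40nL)$. In that event $a\ge1/(100L)$. Lemma 1 therefore forces
$$q\ge1/(500L).\tag{8}$$

Let $J_0$ and $J$ be the least phases with $nq^{J_0}\le L^2$ and $nq^J\le L^{-3}$. Then $J-J_0\le15\ln L$. Suppose for now that $K>J$.

*Many nodes lie between $J_0$ and $J$.* Let $\mathcal E$ be the event that $s\ge1/L$ and at least $n/L$ nodes are in phases $J_0,\dots,J-1$. Outside $\mathcal E$, one of the following holds.

- At least $n/L$ nodes are in phases $J$ or above. By (1), this has probability at most $1/L$.
- Either $s<1/L$, or at least $n/L$ nodes are in phases $1,\dots,J_0-1$, so that $a\ge L$. In both cases $s=o(1)$.
- All but $o(n)$ nodes are empty. A success then needs either no new arrival at an empty node or exactly one, according to what the other nodes do. So $s\le e^{-\hat\lambda}+o(1)$, as in the instability argument of [6].

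Put $\mu=E[s\mathbf 1_{\mathcal E}]$. Then $\hat\lambda\le\mu+(1-\mu)e^{-\hat\lambda}+o(1)$, which gives $\mu\ge0.526-o(1)$. On $\mathcal E$, some phase $k\in[J_0,J)$ has $y_k\ge L^{-5}$.

*They reach the deeper phases.* Put
$$J'=\min\Big(K-1,\ J+\Big\lceil\frac{221\ln L}{\ln(1/q)}\Big\rceil\Big),\quad\hat y_j=\min(y_j,L^{-2}),\quad X_j=\frac{\hat y_{j-1}}{y_j+q^j}$$
for $J_0<j\le J'$. Choose nodes of phase $j-1$ with total rate $(1-o(1))\hat y_{j-1}$. Some node outside this group transmits with probability at least $s-L^{-2}$. So on $\mathcal E$, phase $j$ gains a node with probability at least $(1-o(1))s\hat y_{j-1}$. Lemma 2 gives
$$E[s\mathbf 1_{\mathcal E}X_j]\le1+o(1).$$

There are $O(\ln L)=o(\ln n)$ such indices. Hence the event $\mathcal E'=\mathcal E\cap\{\sum X_j\le(\ln n)/10\}$ has $E[s\mathbf 1_{\mathcal E'}]\ge0.525$. Under the probability measure proportional to $s\mathbf 1_{\mathcal E'}$, each $X_j$ has mean at most $1/0.52$.

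We always have $\hat y_j+q^j\ge\hat y_{j-1}/(1+X_j)$. For $j>J$ we have $y_j+q^j=y_{j-1}/X_j$. On $\mathcal E'$, the first relation gives $\hat y_j\ge n^{-1/5}$ for $k\le j\le J'$, so the terms $q^j\le L^2/n$ are negligible. Thus
$$\ln y_{J'}\ge-5\ln L-\sum_{J_0<j\le J}\ln(1+X_j)-\sum_{J<j\le J'}\ln X_j-o(1).$$
Jensen's inequality under the same measure yields
$$Ey_{J'}\ge L^{-22}(0.52)^{J'-J}\ge L^{-22}q^{1.9(J'-J)}.$$
On the other hand, (1) gives $Ey_{J'}\le n^2Lq^{2J'}\le q^{2(J'-J)}$. Hence $q^{-(J'-J)}\le L^{220}$, which forces $J'=K-1$.

Whether or not $K>J$, we conclude from (8) that $K$ is finite and $nq^K\ge L^{-226}$. Theorem 1, applied with $\eta/2$, shows that the network is unstable. This is a contradiction. □

## V. ACHIEVABILITY

Fix $\hat\lambda\in(0,1)$ and take
$$K=\Big\lceil\frac{\sqrt{\ln n}}{\ln\ln n}\Big\rceil,\qquad q=n^{-1/(K-3/2)},\qquad\text{so that }G=q^{3/2}.\tag{9}$$
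Put
$$\delta=q^{1/1000},\quad\omega=\delta^{1/K},\quad g=G\delta^{-10},\quad k=\delta^{-180}/G,\quad k^*=\delta^{-200}/G.$$
Then $G=q\delta^{500}$ and $q^2=G\delta^{500}$. Every fixed power of $\ln n$ is $\omega^{-o(1)}$, and every fixed power of $1/q$ is $n^{o(1)}$. Also $q^{K-1}\le\lambda\le q^{K-2}$. We omit the rounding of large integers.

A node is *active* if it is not in phase $K$. Given a starting time, a node is *marked* from any moment at which it is empty until it next enters phase $K$. A *marking* occurs when an unmarked node empties.

A success is *clear* if the other nodes have total rate at most $g$, and *crowded* otherwise. A slot is *calm* if it is free and $a\le3g$.

### A. The Attempt Rate in Busy Slots

Let $\beta=b+(1-b)\min(1,a-\max_ip_i)$. The success probability $s$ is at most $\beta+q$, and so is the probability that a given transmission collides. Conversely, for any set of non-holders with total rate $y$,
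$$\Pr\{\text{some member collides}\}\ge\beta\min(y,1)/8.\tag{10}$$
This is immediate in a busy slot. In a free slot, sort the members by rate and take every other one, starting with the first. They have total rate at least $y/2$, and the remaining nodes have total rate at least $(a-\max p_i)/2$.

**Lemma 5.** *Consider $\tau\ge q^{1-K}/\delta$ slots, from any state, with at most $G\tau/\delta$ expected entries into phase $K$. Let $\mathcal C$ be the active nodes or the marked nodes, and let $a^{\mathcal C}$ be the total rate of its non-holders. Suppose its members make at most $F\tau$ expected entries into phase $K$, where $F\ge q^2$. Then for $0<\rho\le1$,*
$$\big\langle\beta\mathbf 1\{a^{\mathcal C}\ge\rho\}\big\rangle\le C\Big(\frac F{\delta^7\rho}\Big)^{1/K}+C\Big(\frac{\delta G}{\max(\rho,q)}\Big)^{1/K}.\tag{11}$$
*Moreover,*
$$\big\langle\beta\mathbf 1\{a\ge g\}\big\rangle\le C\omega,\qquad\big\langle\mathbf 1\{\text{at least }n/10\text{ nodes are active}\}\big\rangle\le C\omega.\tag{12}$$

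Proof: In this proof $y_j$ counts only members of $\mathcal C$. Let $y_0=r$ be the total rate of the empty nodes, all of which are in $\mathcal C$. Put $\hat y_j=\min(y_j,1)$ and
$$X_j=\frac{\hat y_{j-1}}{y_j+q^j}\quad(1\le j<K),\qquad X_K=\frac{\hat y_{K-1}}F.$$
By (10), Lemma 2 and the definition of $F$, we have $\langle\beta X_j\rangle\le C$ for every $j$.

For $j\ge2$ we have $\hat y_{j-1}+F\le(2+X_j)(\hat y_j+F)$, with $\hat y_K=0$. So each $\hat y_j$ with $j\ge1$ is at most $F\bar X^K$, where $\bar X$ is the arithmetic mean of $2+X_2,\dots,2+X_K$. Markov's inequality gives
$$\big\langle\beta\mathbf 1\{y_1+\dots+y_{K-1}\ge\rho\}\big\rangle\le C(F/\rho)^{1/K}.\tag{13}$$

It remains to bound $\langle\beta\mathbf 1\{r\ge\rho\}\rangle$. If $r\ge\rho\ge q/\delta$, then $X_1\ge1/(2\delta)$ or $y_1\ge\delta\rho$. This gives the bound $C\delta+C(F/\delta\rho)^{1/K}$.

Now let $\rho<q/\delta$. We discard the following slots, at a cost within (11).

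- Slots with $r\ge q/\delta$, by the previous case.
- Slots in which phases $1,\dots,K-1$ have total rate at least $q\delta^{-3}$, by (13) for all active nodes. The rest have $a\le\bar a=2q\delta^{-3}$.
- The remaining free slots, where $\beta\le\bar a$.
- Slots in which the holder has at most $Q_0=\delta^4/q$ packets. Turns with $a\le\bar a$ begin with probability at most $2\bar a$ per slot, and each contains at most $2Q_0$ such slots on average. Their fraction is $O(\delta)$.

From any remaining slot, consider this sequence of events. One empty node $i$ hits the holder. The next transmission is by the former holder alone. The next transmission of a non-holder is by $i$ alone, within $Q_0-2$ slots. Its probability is at least $c\,r(q/\bar a)(qQ_0)\ge c\delta^7r$.

The sequence puts $i$ in phase 2, and $y_2$ does not change before it does so. Different starting slots give different entries, and at most one sequence runs past the last slot. By Lemma 2, the ratio $\delta^7r/(y_2+q^2)$, restricted to these slots, can replace $X_2$ in the proof of (13). This proves (11).

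The first part of (12) is (11) for the active nodes, with $F=G/\delta$ and $\rho=g/2$. For the second part, either $a\ge c$, so that $\beta\ge c$ and the first part applies, or $n/20$ nodes are in phase $K-1$. In the latter case $\beta\hat y_{K-1}\ge cq$, whereas $\langle\beta\hat y_{K-1}\rangle\le CG/\delta$. □

The expected number of entries into phase $K$ is always at most $G\tau+n$. So (12) holds from every state once $\tau\ge2\delta q^{-K}$. In particular, such a period has at most $C\omega\tau$ crowded successes on average.

### B. Capture

**Lemma 6.** *Suppose node $i$ has just succeeded, has $Q$ packets left, and the other nodes have total rate at most $3g$. Let $2\le u\le k^*$. With probability $1-o(1)$, node $i$ sends $\min(Q,u)$ more packets within $2u$ slots, and no slot is calm before it has done so. If $Q\le u$ and the success was clear, then with probability $1-o(1)$ a calm slot also occurs within $2u$ slots.*

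Proof: Call a node other than $i$ *slow* if it is empty or in a phase at least 2. Initially all of them are slow. An *interruption* begins when a slow node hits $i$. It ends when no node is in phase 1.

If the slow node was nonempty, then $i$ waits alone in phase 1 and resumes. If it was empty, it joins $i$ in phase 1 with one packet. It then either succeeds and empties, or hits $i$ again and moves to phase 2. An interruption therefore has mean length at most $C/q$, unless one of these accidents occurs:

- two non-holders transmit together;
- a slow node transmits during an interruption;
- a packet arrives at $i$ or at the other node in phase 1.

Stop at the first accident, or when the total slow rate has grown by $g$. That rate grows only through moves to phase 2, by $q^2$ each. There are $O(gu)$ interruptions on average, so its mean growth is $O(guq^2)=o(g)$. The probability of an accident is $O(gu(q+g/q)+\lambda u)=o(1)$. The mean time lost to interruptions is $O(gu/q)=o(u)$.

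Until $i$ finishes it is the holder or in phase 1, so no slot is calm. If it empties after a clear initial success, the slot that follows any current interruption is calm. □

### C. Networks with Long Queues

Call a state *loaded* if at least $n/2$ queues have length at least $k$. Put $T_0=\delta nk$.

**Lemma 7.** *From a loaded state, the expected number of markings in $T_0$ slots is at most $2n$.*

Proof: Let node $i$ be in phase $K$ at a stopping time $t$. It suffices to show that it then empties before $T_0$ with probability at most $1/2$, because successive markings of a node are separated by visits to phase $K$.

Put $\tau_1=q^{-K}/20$. With probability at least $0.9-o(1)$, the following all hold.

- Node $i$ does not transmit before $t+2\tau_1$.
- It receives at least $\lambda(v-t)/2$ packets in $[t,v]$, for every $v\ge t+\tau_1$.
- There is a first time $t'\in[t+\tau_1,t+2\tau_1]$ with fewer than $n/10$ active nodes, by (12).

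We may assume $t'\le T_0$. At most $2T_0/k=2\delta n$ queues have lost $k/2$ packets by then. So at least $n/3$ other nodes are in phase $K$ with at least $k/2$ packets. Choose one of them, $i'$, uniformly.

Let $h(v)$ be the smaller of $k/4$ and $Q_i(t')$ plus the arrivals at $i$ between $t'$ and $v$. Say that $i$ or $i'$ *finishes* in slot $v$ if it has a clear success, or if its number of successes since $t'$ reaches $h(v)$. Neither queue empties before one of them finishes. Exchanging their coins therefore exchanges their roles up to that time. Since $i$ cannot empty without finishing, the probability that it empties is at most twice the probability that $i'$ finishes first, before $T_0$.

If $i'$ finishes first by a clear success, it still has $k/4$ packets. By Lemma 6 it sends that many within $k$ slots, with probability at least $1/2$. On average only $O(T_0/k)=o(n)$ nodes can do this.

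Otherwise $i'$ has at least $\lambda(v-t)/2$ crowded successes between $t'$ and some $v\le T_0$. Split the values of $v-t$ into $O(\ln(1/\delta))$ dyadic ranges starting at $\tau_1$. By (12), on average $O(\omega n)$ nodes do this in each range. The total is again $o(n)$.

So $i$ empties with probability at most $0.1+o(1)$. □

**Lemma 8.** *From a loaded state, the expected number of successes in $T_0$ slots is $(1-o(1))T_0$.*

Proof: Divide the period into blocks of $\tau=q^{1-K}/\delta$ slots, so that $G\tau=nq/\delta$. By Lemma 7, markings and entries of marked nodes into phase $K$ number at most $5n=5\delta^{179}GT_0$ on average. By Markov's inequality, all but an expected fraction $o(1)$ of the blocks begin in a situation where, conditionally on the past,

- the expected number of these events in the block is at most $F\tau$, with $F=\delta^{100}G$;
- the expected number of all entries into phase $K$ is at most $G\tau/\delta$.

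Fix such a block. Let $\mu n$ be its initial number of marked nodes.

We repeatedly give a turn the weight $1/a$, where $a$ is the rate of the other nodes during it. The expected weight of a family of turns that end in hits is then at most the expected number of their busy slots.

*Step 1: $\mu<q\delta^{10}$.* Suppose not. With probability $1-O(\delta^{89})$, the number of marked nodes stays between $\mu n/2$ and $2\mu n$. Then either their total rate is at least $\hat\lambda\mu/5$, or $\mu n/4$ of them are in phase $K-1$. By (10), the second case contributes at most $CF/(q^{1/2}\mu)\le C\delta^{90}$ to $\langle\beta\rangle$. Applying (11) to the first gives
$$\langle\beta\rangle\le C\omega^{1/2}/\chi,\qquad\text{where }\ \nu=\max(\mu,q)\delta^{-1/2},\quad\chi=(\nu/G)^{1/K}=q^{-o(1)}.\tag{14}$$
We show that the unmarked nodes keep the channel busier than this.

Let $U_j$ count the unmarked nodes in phases at most $j$, and put $\theta_j=G\chi^{K-j}q^{-j}$. Then $\theta_K=n$, $\theta_1\ge2$ and $\theta_j\le\theta_{j+1}/4$. For $j<K$, consider $q^{-j}\min(U_j/\theta_j,1)$, whose range is at most $\delta\tau$. Collisions lower it by at most $2(\beta+q)$ per slot in expectation, and a marking lowers it by at most $1/G$. In a free slot with
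$$a\le1,\qquad U_j<\theta_j/2,\qquad U_{j+1}\ge\theta_{j+1}/2,$$
successes raise it by at least $c/\chi$ in expectation. By (14), such slots form a fraction $O(\omega^{1/2})$, and their union over $j$ forms a fraction $o(1)$.

By (12), $U_K\ge n/2$ in all but a fraction $o(1)$ of the slots. Hence all but a fraction $o(1)$ of the slots are free, with $a\le1$ and $U_1\ge\theta_1/2$. We split them in two.

1) If $a\le\nu$, a turn of an unmarked node begins with probability at least $cq\theta_1=c\nu/\chi$. It ends in a marking or a hit. So these slots form a fraction at most $C\chi(\langle\beta\rangle+F/\nu)+o(1)=o(1)$.

2) If $\nu<a\le1$, the expected weight of the turn that begins is at least $c$, and each weight is at most $2/\nu$. The turns that end by emptying number at most the transmissions of empty nodes plus the final number of empty nodes. This is $O(\mu\tau)$ on average. So these slots form a fraction at most $C(\langle\beta\rangle+\mu/\nu)+o(1)=o(1)$.

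This contradiction completes Step 1.

*Step 2: almost all slots are successes.* Let $\mathcal P$ be the growing set of nodes that have been empty during the block. Call the others *full*. By Step 1, the final size of $\mathcal P$ has mean at most $2nq\delta^{10}=2\delta^{11}G\tau$.

Members of $\mathcal P$ send only packets that arrived after they joined, and each packet is sent at most $K$ times before phase $K$. Let $b^{\mathcal P}$ indicate a holder in $\mathcal P$, and let $a^{\mathcal P}$ be the total rate of its other members. Then
$$\langle b^{\mathcal P}+a^{\mathcal P}\rangle\le CKq\delta^{10}.$$

Let $\sigma$ be the sum of $\min(q^{j_i},q)$ over the full nodes, and consider $\min(\sigma/q,1)$. A node joining $\mathcal P$ lowers it by at most 1. Collisions of nodes in phases at least 2 lower it by $O(q^2)$ in expectation. Beyond this, it can fall only if there is no full holder and all full nodes in phase 1 collide. If there are two or more, this has probability at most $q^2$. If there is one, it matters only when the deeper full nodes have total rate below $q$, and then it has probability at most $q(b^{\mathcal P}+a^{\mathcal P}+q)$.

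The average loss is therefore $o(G)$. In a free slot with $\sigma\le q/2$, $a^{\mathcal P}\le q$ and $|\mathcal P|\le n/2$, the expected gain is at least $cG$. Together with (12), this shows that, apart from a fraction $o(1)$ of all slots, free slots have
$$\sigma>q/2,\qquad a^{\mathcal P}\le q\delta,\qquad a\le1.$$
We again split them in two.

1) Suppose a full node is in phase 1 and $a-q\le q\delta^{1/2}$. Its turn begins with probability at least $q/2$, and is hit with probability at most $q\delta^{1/2}$ per slot. Otherwise the turn ends when the node joins $\mathcal P$. These slots form a fraction $O(\delta^{1/2})$.

2) Otherwise every full node has $a-p_i\ge q\delta^{1/2}\ge g$. The turns of full nodes begin with expected weight at least $c\sigma/a\ge c$. Those ending in hits have total weight $O(\omega\tau)$ on average, by (12). The others have total weight $O(\delta^{11}G\tau/g)=o(\tau)$ on average.

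Thus free slots form a fraction $o(1)$. By (12), so do busy slots with $a>g$. Every other slot is a success with probability at least $1-g$. □

### D. Mean Delay

**Theorem 3.** *Fix $\hat\lambda\in(0,1)$. For large $n$, the network with parameters (9) is stable, and*
$$D\le nq^{-3}\le n\exp\big(4\sqrt{\ln n}\,\ln\ln n\big).$$

Proof: Put $\epsilon=(1-\hat\lambda)/4$, $T=nk/\delta$, $L_0=Tq^K=\delta^{-181}$ and $B=4L_0k^*$. Start from any state, and divide $T$ slots into periods of length $T_0$. Let $D_i$ be the number of departures from node $i$.

*Case 1: the expected fraction of periods that start loaded is at least $1-\epsilon$.* Lemma 8 gives
$$E\sum_iD_i\ge(\hat\lambda+2\epsilon)T.\tag{15}$$

*Case 2: this fraction is smaller.* In a period that does not start loaded, half of the queues start below $k$, and each receives $\lambda T_0=o(k)$ packets on average. So at least $cT$ arrivals, on average, raise a queue to a length at most $2k$. All but $2kn=o(T)$ of them are matched by successes from queues of length at most $2k$. By (12), at least $cT$ of these successes are clear on average.

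Divide time into intervals of length $10k$. On average at least $cT/k$ intervals contain such a success. By Lemma 6, the first one in an interval is followed, with probability at least $1/3$, by $1/(6g)$ calm slots within $5k$ slots. Hence the expected number of calm slots is at least $cT/(gk)$.

Let $Q_i\ge B$ initially. Call a calm slot before $T-2k^*$ a *trigger* if the coin of $i$ is at most $q^K$. Count only the first $2L_0$ triggers. The total number of such coins is binomial with mean $L_0$, so the expected number counted is at least $cq^KT/(gk)$.

As long as $D_i<B-k^*$, Lemma 6 shows that each trigger starts a run of $k^*$ departures with probability at least $1/2$. These runs are disjoint, since they contain no further calm slot. Once $D_i\ge B-k^*$, we already have $D_i\ge2L_0k^*$. Therefore
$$E\min(D_i,B)\ge\frac{c\,k^*q^KT}{gk}=c\,\delta^{-10}\frac Tn\ge\Big(2+\frac1\epsilon\Big)\frac Tn.\tag{16}$$

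*Drift.* Let $\bar Q$ be the mean queue length, and put
$$\Phi=\sum_iQ_i^2+\frac1{\epsilon n}\Big(\sum_iQ_i\Big)^2.$$
Since $T/n\le B$, the change over $T$ slots satisfies
$$E\Delta\Phi\le2\hat\lambda T\bar Q-2\sum_{Q_i\ge B}Q_i\,E\min(D_i,B)+\frac{2\bar Q}\epsilon\Big(\hat\lambda T-E\sum_iD_i\Big)+CnB^2.$$
Either (15) or (16) gives $E\Delta\Phi\le-2T\bar Q+CnB^2$.

By Foster's criterion and the comparison theorem [14], such an inequality implies that a stationary distribution exists and satisfies $2T\,E\bar Q\le CnB^2$. Thus $E\bar Q\le C\delta^{-581}/G=o(q^{-3})$. Finally, $\ln(1/q)=(1+o(1))\sqrt{\ln n}\,\ln\ln n$. □

**Corollary 1.** *For fixed $\hat\lambda\in[3/4,1)$,*
$$\inf_{q\le0.7,\ 1\le K\le\infty}D=n\exp\big((\ln n)^{1/2+o(1)}\big).$$
*Any parameters in this range that attain this order have $K\ge(\ln n)^{1/2-o(1)}$.*

Proof: The first claim combines Theorems 2 and 3. For the second, write $D=nL$. The proof of (8) applies to any $L\ge1$, and Theorem 1 requires $nq^{K-1}<6$. Hence $(K-1)\ln(500L)\ge\ln(n/6)$. □

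## VI. CONCLUSIONS

With a cutoff of order $(\ln n)^{1/2+o(1)}$, exponential backoff carries any fixed load below one with delay $n\exp((\ln n)^{1/2+o(1)})$. For loads of at least $3/4$ and $q\le0.7$, the exponent $1/2$ cannot be improved. A shallower cutoff leaves the network congested, and a deeper one silences nodes for too long.

Three questions remain. The lower bound does not cover $q>0.7$ or loads below $3/4$. The $o(1)$ in the exponent is not determined. We also do not know the smallest $n$ at which the effect becomes visible.

## APPENDIX. PROOF OF LEMMA 3

Here $C$ is absolute, and $C_\kappa$ depends on $\kappa$. For $1\le i<j$ put
$$d_i=\ln\frac{Z_i}{Z_{i+1}},\quad\zeta_i=1-e^{-d_i},\quad f_i=\frac{\phi_i-\phi_{i+1}}{Z_{i+1}},\quad\Omega=\sum_i(d_i-\zeta_i)\ge0.$$
Then $\Lambda=\sum d_i$, and
$$\zeta_i-f_i\le y_i/Z_i\le\zeta_i,\qquad d_i-f_i\le\ln(1+y_i/Z_{i+1})\le d_i.$$
A non-holder of rate $p$ succeeds with probability $p\iota/(1-p)\le4p\iota$.

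*1) The terms $f_i$.* We have $\sum f_i\le2\kappa\sum_{i=2}^j\phi_i/Z_i$. Indices with $z_i\ge S_i/2$ contribute at most $C_\kappa$, because the state is spread. Every other index has $q^iR_{i-1}>S_i/2$, and hence $S_{i-1}\ge1.2S_i$. Since $S_1\le Z_1$ and $Z_j\le(1+1/\kappa)S_j$, there are at most $C\Lambda+C_\kappa$ of them. So
$$\sum f_i\le C\kappa\Lambda+C_\kappa.\tag{17}$$

*2) The first sum in $V$.* Use $\Delta\ln S_i\le\Delta S_i/S_i$. A success from a phase above $i$ raises $S_i$ by at most $q^i$. A collision in phase $k\in[i,K)$ lowers it by $(1-q)q^k$. Therefore
$$E\sum_{i=1}^jq^{-i}\frac{\Delta S_i}{S_i}\le j\iota+C-(1-4\iota)_+\Gamma,\qquad\Gamma=\sum_{k<j}y_k\sum_{i=1}^k\frac{(1-q)q^{k-i}}{S_i}.\tag{18}$$

Fix a small $\gamma>0$, and call $i$ *steep* if $d_i>\gamma$. The sum $\Sigma$ of $d_i$ over steep indices is at most $C\Omega/\gamma$. Call $k$ *irregular* if, in some interval of indices ending at $k$, the steep $d_i$ sum to more than $\gamma$ times its length. Choosing such intervals greedily from the right covers all irregular indices disjointly. So there are at most $\Sigma/\gamma$ irregular indices, and their $d_k$ sum to at most $2\Sigma$.

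For regular $k$ and $i\le k$, we have $Z_i\le e^{2\gamma(k-i+1)}Z_k$. Comparing the contributions of each node gives
$$S_i\le\sum_{l\ge0}(1-q)q^lZ_{\max(i-l,1)}\le(1+C\gamma)e^{2\gamma(k-i)}Z_k.$$
The inner sum in $\Gamma$ is thus at least $(1-C\gamma-q^k)/Z_k$. Summing over regular $k$ and using (17),
$$\Gamma\ge(1-C\gamma-C\kappa)\Lambda-C_1\Omega-C_\kappa,\tag{19}$$
where $C_1$ depends only on $\gamma$.

*3) The second sum in $V$.* For $Y\ge0$ and $v>0$, the inequality $\ln x\ge1-1/x$ gives
$$E\ln(v+Y)\ge\ln(v+EY)-\frac{\operatorname{Var}Y}{v(v+EY)}.\tag{20}$$

Fix $2\le i\le j$. Let $I$ count the nodes of phase $i-1$ that collide. Let $w$ be the fraction of $Z_i$ lost through transmissions from phases at least $i$. Put $\rho=\kappa\phi_i$, so that $q^i\le\rho\le1$. Then
$$q^{-i}\Delta\ln Z_i\ge\psi(I)+q^{-i}\ln(1-w),\qquad\psi(x)=\rho^{-1}\ln(1+\rho x/Z_i).\tag{21}$$

Let $I'$ count the transmitters in phase $i-1$, and write $y=y_{i-1}$. By (20) and $\rho/Z_i\le\kappa$,
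$$E\psi(I')\ge(1-\kappa)\ln(1+y/Z_i).$$
Also $E\psi(I')\ge\psi(1)\min(y,1)/2$. The counts $I$ and $I'$ differ only after a success in that phase, which has probability at most $4\iota y\le C\sqrt\iota\min(y,1)$. Hence
$$E\psi(I)\ge(1-\kappa-C\sqrt\iota)(d_{i-1}-f_{i-1})_+.$$

For the loss, first let every transmitter of rate $p$ in a phase at least $i$ lose $(1-q)p$. The total has mean $q^i\tilde y_i$ and variance at most $q^{2i}\tilde y_i$, where
$$\tilde y_i=(1-q)\sum_{k\ge i}q^{k-i}y_k\le Z_i.$$
Apply (20) with $v=\phi_i$. A success adds at most $2p/Z_i$ to $-\ln(1-w)$. Since $q^i\le0.49$, we obtain
$$-q^{-i}E\ln(1-w)\le(1+2\kappa+C\iota)\tilde y_i/Z_i+q^i.$$
As $Z_i$ decreases in $i$, we have $\sum_{i=2}^j\tilde y_i/Z_i\le\sum\zeta_k+1$. So the right sides of (21), summed over $i$, have mean at least
$$\Omega-C(\kappa+\sqrt\iota)\Lambda-C_\kappa.\tag{22}$$

*4) Conclusion.* Let $\xi$ be $\sum_iq^{-i}\Delta S_i/S_i$ minus $C_1$ times the sum of the right sides of (21). Then $\Delta V\le\xi$. In (18), use $(1-4\iota)_+\Gamma\ge\min(\Gamma,\Lambda)-4\iota\Lambda$. The terms in $\Omega$ from (19) and (22) cancel. Choosing $\gamma$ small, and then $\kappa$ small, gives the bound on $E\xi$.

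For the exponential moment, let $Y_i$ count the transmitters in phases at least $i$. It is a sum of independent Bernoulli variables with mean $z_i$. We have
$$|q^{-i}\Delta S_i|\le1+Y_i,\qquad\psi(I)\le\frac{\ln(1+n)}\rho,\qquad-q^{-i}\ln(1-w)\le\frac{Y_i}{Z_i}\Big(1+\ln\frac{Z_i}{\phi_i}\Big).$$
Both $S_i$ and $Z_i$ are at least $(z_i+\rho)/2$, and $E\exp(\rho Y_i/(z_i+\rho))\le e^2$. Also $j\le C\ln n$ and $\ln(Z_i/\phi_i)\le C\ln n$. By convexity,
$$E\exp(|\xi|/\Delta_0)\le10\qquad\text{for }\ \Delta_0=C_\kappa C_1(\ln n)^2e^{\kappa j}/q.$$
Since $\kappa<1/200$ and $j\ge(\ln\ln n)^2$, we have $\Delta_0\le q^{-j/20}$ for large $n$. □

## REFERENCES

[1] T. T. Lee and L. Dai, "Stability and throughput of buffered Aloha with backoff," arXiv:0804.3486, 2008.

[2] D. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, pp. 219–223, 1987.

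[3] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[4] J. Goodman, A. G. Greenberg, N. Madras, and P. March, "Stability of binary exponential backoff," *J. ACM*, vol. 35, pp. 579–602, 1988.

[5] H. Al-Ammal, L. A. Goldberg, and P. MacKenzie, "An improved stability bound for binary exponential backoff," *Theory Comput. Syst.*, pp. 229–244, 2001.

[6] J. Håstad, T. Leighton, and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, pp. 740–774, 1996.

[7] P. Raghavan and E. Upfal, "Stochastic contention resolution with short delays," *SIAM J. Comput.*, vol. 28, pp. 709–719, 1998.

[8] L. Barletta and F. Borgonovo, "Stability and instability conditions for slotted Aloha with exponential backoff," arXiv:1702.00991, 2017.

[9] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

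[10] L. Dai and T. T. Lee, "Buffered Aloha with K-exponential backoff, Part II: Delay analysis," arXiv:0907.4254, 2009.

[11] F. Farhadi and F. Ashtiani, "Stability region of a slotted Aloha network with K-exponential backoff," arXiv:1406.4448, 2014.

[12] X. Zhao and L. Dai, "Throughput-optimal random access: A queueing-theoretical analysis for learning-based access design," arXiv:2504.03178, 2025.

[13] V. H. de la Peña, "A general class of exponential inequalities for martingales and ratios," *Ann. Probab.*, vol. 27, pp. 537–564, 1999.

[14] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, 2009, Chs. 11 and 14.
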